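\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{A Tight Bound of Hard Thresholding in Every Schatten Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

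\begin{abstract}
\noindent
Truncating the singular value decomposition of a noisy low-rank matrix can move it away from the signal. We determine the exact worst-case expansion of the error in every Schatten $p$-norm, for all ranks and dimensions. With $q$ the conjugate exponent and $\rho$ the ratio of the true rank to the retained rank (adjusted in small dimensions), it is the root $C>1$ of
\[
(C^p-1)^{1/p}(C^q-1)^{1/q}=\rho^{1/p}\,C .
\]
The case $p=2$ is the bound of Shen and Li for sparse vectors. Our proof uses Lieb's concavity theorem to show that diagonal matrices are extremal. We develop the result in two directions.

\smallskip\noindent{\bf Low-Rank Recovery.}
We obtain the best constant in the denoising bound of Luo, Han and Zhang for all $p$, and the exact rank at which hard thresholding preserves the convergence of every iteration with a given contraction factor.

\smallskip\noindent{\bf Matrices versus Vectors.}
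For other unitarily invariant norms, matrices can be strictly worse than vectors. We compute the worst-case spectral error for every given noise matrix. When the rank is known and the noise is measured in the Schatten $p$-norm, the vector bound on this error holds for matrices if and only if $p\ge 3/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hard thresholding of singular values is a basic step in matrix denoising~\cite{GD14}, randomized matrix approximation~\cite{AM07} and low-rank optimization~\cite{JMD10,JTK14}. In these problems one holds a matrix $B$ that approximates an unknown $X$ of rank at most $K$, and replaces $B$ by its truncated singular value decomposition (SVD) $\Hk(B)$ for some $k\ge K$. Mirsky's theorem~\cite{Mir60} states that $\Hk(B)$ is a best rank-$k$ approximation of $B$ in every unitarily invariant norm. The quantity of interest, however, is the distance to $X$. For this distance the triangle inequality gives
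\begin{equation}\label{eq:old}
\norm{\Hk(B)-X}\le 2\norm{B-X}.
\end{equation}

The Euclidean case is well understood. Shen and Li~\cite{SL18} found the best constant in~\eqref{eq:old} for sparse vectors in the $\ell_2$-norm. It is the golden ratio when $k=K$, and it is $1+O(\sqrt{K/k})$ in general. A bound of the same order was proved in~\cite{LAL16}. The golden ratio also appears in the Frobenius norm analysis of low-rank truncation by Hackbusch~\cite{Hac16}, and it underlies later guarantees for iterative hard thresholding~\cite{ZL20,TAG24}. Liu and Barber~\cite{LB20} computed a related Euclidean quantity, the relative concavity, for a family of thresholding operators on vectors and matrices.

Less is known in other norms. The closest work is that of Luo, Han and Zhang~\cite{LHZ21}, who bound the Schatten $p$-norm of the error for $k=K$ by the leading $K$ singular values of $B-X$. Their constants are at least $2$, so they do not lower the factor in~\eqref{eq:old}. In the spectral norm, \eqref{eq:old} is the standard estimate; see~\cite{AM07,LW20} for versions in which $X$ has full rank.

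In this paper we ask whether the tight bound of~\cite{SL18} depends on Euclidean geometry. What is the best constant in the Schatten $p$-norm, and is it the same for matrices as for vectors? The second question is the harder one. Sparse recovery results are usually carried over to matrices by majorization~\cite{OMFH11}, which treats all unitarily invariant norms alike. We will see that no such argument exists here, because the answer is positive for Schatten norms and negative for some other norms. To our knowledge, neither fact has been observed before.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We find the best constant in~\eqref{eq:old} for every Schatten norm and all values of $K$, $k$ and the dimensions. More generally, we reduce every matrix instance to a vector instance with three parameters.

\item We close the gap between the upper and lower bounds of~\cite{LHZ21} for $2<p<\infty$, and extend their result to $k>K$. We also give a necessary and sufficient condition on $k/K$ for thresholded contractions to converge.

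\item For every noise matrix we give a closed formula for the largest spectral error that it can cause. The formula exhibits a transition at $p=3/2$, and its extremal instances show that our main theorem does not extend to all unitarily invariant norms.
\end{enumerate}

\subsection{Notation}
Matrices are real and of size $d_1\times d_2$, with $d=\min\{d_1,d_2\}$ and $\inner{M}{M'}=\tr(M\T M')$. The vector $\sigma(M)\in\R^d$ lists the singular values in decreasing order. The Schatten norm $\norm{M}_p$ is the $\ell_p$-norm of $\sigma(M)$, so $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. We always let $1/p+1/q=1$. For nonnegative vectors, powers are taken entrywise, and $x\prec_w y$ means that for each $j$ the $j$ largest entries of $x$ have a sum no greater than those of $y$.

Throughout, $1\le K\le k<d$, and
\begin{equation}\label{eq:param}
s=\min\{K,d-k\},\qquad \ell=k-K+s,\qquad \rho=s/\ell\in(0,1].
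\end{equation}
In particular, $\rho=K/k$ when $d\ge k+K$.

The matrix $\Hk(B)$ consists of the first $k$ terms of an SVD of $B$. On a vector, $\Hk$ keeps $k$ entries of largest magnitude. We identify vectors with diagonal matrices. In the presence of ties, our upper bounds hold for every choice of $\Hk(B)$, and our equalities hold for a suitable choice. Ties in the extremal instances disappear if the retained singular values are multiplied by $1+\epsilon$, so the best constants do not depend on a tie-breaking rule.

\subsection{Roadmap}
Section~\ref{sec:key} states the tight bound and explains its proof. Section~\ref{sec:imp} applies it to denoising and to iterative algorithms. Section~\ref{sec:diff} treats the cases in which matrices and vectors differ, and Section~\ref{sec:con} lists open problems. Complete proofs are in the appendix.

\section{The Key Bound}\label{sec:key}

We first describe how far the standard arguments go. Write $E=B-X$ and $N=B-\Hk(B)$, so that the error is $E-N$. After restricting to the row and column spaces of $X$ and $\Hk(B)$, the matrix $N$ has rank at most $s$, and Weyl's inequality gives $\norm{N}_p\le\rho^{1/p}\norm{E}_p$. This yields the factor $1+\rho^{1/p}$, which is still $2$ when $k=K$.

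For vectors one gains more, because the noise has two tasks on disjoint sets of coordinates. It must create false entries that are retained, and it must shrink true entries until they are discarded. For matrices the corresponding subspaces meet at arbitrary angles. This causes no difficulty when $p=2$, since a squared Frobenius distance is an affine function of the products of overlaps between singular vectors. There is no such expansion for general $p$. Nevertheless, the angles do not change the constant.

\begin{theorem}[Tight Bound in Schatten Norms]\label{thm:key}
Let $1\le p\le\infty$. For every $B$ and every $X$ of rank at most $K$,
\begin{equation*}
\norm{\Hk(B)-X}_p\le C_p\norm{B-X}_p .
\end{equation*}
Here $C_1=1+\rho$, $C_\infty=2$, and for $1<p<\infty$ the constant $C_p$ is the unique solution $C>1$ of
\begin{equation}\label{eq:C}
(C^p-1)(1-C^{-q})^{p-1}=\rho .
\end{equation}
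For all $p$, $K$, $k$, $d_1$ and $d_2$, equality holds for some diagonal matrices $B\ne X$.
\end{theorem}

\begin{remark}[Values]
Equation~\eqref{eq:C} is equivalent to the one in the abstract. For $p=2$ it reads $C^2-1=\sqrt\rho\,C$, so $C_2^2=1+(\rho+\sqrt{(4+\rho)\rho})/2$ is the constant of~\cite{SL18}. The cases $p=1,\infty$ follow from the elementary argument above. The new content is the remaining range of $p$, where $C_p<2$. When $k=K$ we have $C_p=C_q$, with $C_3\approx1.66$ and $C_4\approx1.71$.
\end{remark}

\begin{remark}[Large $k$]
For fixed $1<p<\infty$ and $\rho\to0$,
\[
C_p=1+(1+o(1))\,p^{-1/p}q^{-1/q}\rho^{1/p}.
\]
Thus the square root in the Euclidean bound comes from the exponent of the norm. Retaining extra singular values helps most in the nuclear norm, and it does not change the constant in the spectral norm.
\end{remark}

Theorem~\ref{thm:key} follows from a stronger statement. For $a,b,c\ge0$, consider the following vectors in $\R^d$, whose first three blocks have lengths $\ell$, $s$ and $K-s$:
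\begin{equation}\label{eq:model}
B_0=\big(a\mathbf 1,\ a\mathbf 1,\ (a+c)\mathbf 1,\ 0\big),\qquad
X_0=\big(0,\ (a+b)\mathbf 1,\ a\mathbf 1,\ 0\big).
\end{equation}
The signal $X_0$ is $K$-sparse. Since $\ell+K-s=k$, hard thresholding may keep the first and third blocks. The noise and the error are then
\begin{equation}\label{eq:model2}
E_0=\big(a\mathbf 1,\ -b\mathbf 1,\ c\mathbf 1,\ 0\big),\qquad
D_0=\big(a\mathbf 1,\ -(a+b)\mathbf 1,\ c\mathbf 1,\ 0\big).
\end{equation}

\begin{theorem}[Reduction to Vectors]\label{thm:red}
Let $1\le p<\infty$. For every $B$ and every $X$ of rank at most $K$, there exist $a,b,c\ge0$ such that
\begin{equation*}
\sigma(E_0)^p\prec_w\sigma(B-X)^p
\qquad\text{and}\qquad
\norm{\Hk(B)-X}_p\le\norm{D_0}_p .
\end{equation*}
\end{theorem}

\begin{proof}[Proof (Sketch)]
We may assume that $B$ is diagonal and nonnegative. Choose $Z$ with $\norm{Z}_q=1$ and $\norm{E-N}_p=\inner{Z}{E}-\inner{Z}{N}$. The quadratic form of $E$ agrees with that of $B$ on $\ker X$, so it is positive there. On the other hand, $-\inner{Z}{N}$ is large only if the quadratic form of $Z$ is negative on the range of $N$.

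These two subspaces need not be orthogonal, but they become so when we double the space. We send $w\in\ker X$ to $(w,w)$, and $w'$ in the range of $N$ to $(-w',w')$. On the doubled space, $E$ and $Z$ give positive semidefinite matrices $R$ and $S$ with
\[
\tr R=\norm{E}_p^p,\qquad \tr S=1,\qquad \inner{Z}{E}\le\tr\big(R^{1/p}S^{1/q}\big).
\]
Split the doubled space into the two lifted subspaces and their orthogonal complement. By Lieb's concavity theorem~\cite{Lie73}, the last trace does not decrease when the off-diagonal blocks of $R$ and $S$ are deleted. The three remaining blocks play the roles of the three blocks in~\eqref{eq:model}. Appendix~\ref{app:key} gives the details.
\end{proof}

\begin{remark}[Tightness]\label{rmk:tight}
Equality in Theorem~\ref{thm:key} is attained by~\eqref{eq:model} with $c=0$ and $(a,b)=(1-C_p^{-q},\,C_p^{-q})$. For $p=1$ take $(a,b)=(1,0)$, and for $p=\infty$ take $(a,b)=(1,1)$.
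\end{remark}

\section{Implications to Low-Rank Recovery}\label{sec:imp}

\subsection{Matrix Denoising}
Random noise typically has many singular values of similar size, so it is useful to measure it by its leading singular values only. The majorization in Theorem~\ref{thm:red} allows this. Write $\norm{E}_{p,j}=(\sum_{i\le j}\sigma_i(E)^p)^{1/p}$, and recall that a symmetric gauge is a norm on $\R^d$ that is invariant under permutations and sign changes.

\begin{corollary}\label{cor:noise}
Let $1\le p<\infty$ and $\norm{E}=\Psi(\sigma(E)^p)^{1/p}$ for a symmetric gauge $\Psi$. The best constant in $\norm{\Hk(B)-X}_p\le C\norm{B-X}$ is the same for matrices as for vectors, and it equals the maximum of $\norm{D_0}_p/\norm{E_0}$ over $a,b,c\ge0$ with $E_0\ne0$. Moreover,
\begin{equation}\label{eq:trunc}
\norm{\Hk(B)-X}_p\le\Big(2^p+\frac kK\Big)^{1/p}\norm{B-X}_{p,K},
\end{equation}
and the constant in~\eqref{eq:trunc} is best possible when $d\ge k+K$.
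\end{corollary}

The first claim covers every $\norm{\cdot}_{p,j}$ and every Schatten norm of index at least $p$. For $k=K$, Luo, Han and Zhang~\cite{LHZ21} proved~\eqref{eq:trunc} when $1\le p\le2$. For $2<p<\infty$ they obtained the constant $\sqrt5$, and showed that no constant below $(2^p+1)^{1/p}$ is possible. By~\eqref{eq:trunc}, their lower bound is the correct value. This particular inequality can also be derived from Lemma~\ref{lem:comp} and ordinary majorization, without Lieb's theorem.

\subsection{Iterative Hard Thresholding}
Singular value projection~\cite{JMD10} and related algorithms take the form
\begin{equation}\label{eq:iter}
X^t=\Hk\big(\mathcal G(X^{t-1})\big),\qquad \rank X^0\le k,
\end{equation}
where $\mathcal G$ is, for example, a gradient step. Let the target $X^*$ have rank at most $K$. We assume that for some $0<\theta<1$ and $\varepsilon\ge0$,
\begin{equation}\label{eq:contr}
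\norm{\mathcal G(Y)-X^*}_p\le\theta\norm{Y-X^*}_p+\varepsilon
\qquad\text{whenever }\rank Y\le k .
\end{equation}

\begin{theorem}\label{thm:iter}
Let $1\le p<\infty$ and $d\ge k+K$. Suppose that
\begin{equation}\label{eq:rank}
\frac kK>\frac{\theta^p}{(1-\theta^p)(1-\theta^q)^{p-1}},
\end{equation}
where the right-hand side is read as $\theta/(1-\theta)$ for $p=1$. Then $\theta C_p<1$, and under~\eqref{eq:contr} the iterates satisfy
\begin{equation*}
\norm{X^t-X^*}_p\le(\theta C_p)^t\norm{X^0-X^*}_p+\frac{C_p\,\varepsilon}{1-\theta C_p}.
\end{equation*}
If~\eqref{eq:rank} fails, there are $X^*$ and an affine map $\mathcal G$ satisfying~\eqref{eq:contr} with $\varepsilon=0$ for which~\eqref{eq:iter} has a fixed point other than $X^*$.
\end{theorem}

As $\theta\to1$, the required ratio $k/K$ has order $(1-\theta)^{-p}$. For $p=2$ this is the quadratic dependence on the condition number found in~\cite{JTK14,SL18}. A step that contracts equally well for a smaller $p$ needs less rank. For example, let $F(Y)=\frac12\norm{A(Y-X^*)}_2^2$, where $A\T A$ has condition number $\kappa>1$. A gradient step of optimal length has $\theta=(\kappa-1)/(\kappa+1)$ in every Schatten norm. The Frobenius analysis then asks for $k/K>(\kappa^2-1)^2/(16\kappa^2)$, while $p=1$ shows that $k/K>(\kappa-1)/2$ suffices for the same algorithm. The converse in Theorem~\ref{thm:iter} concerns the whole class~\eqref{eq:contr}, and we do not claim that its map is a gradient step.

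\section{Where Matrices Differ from Vectors}\label{sec:diff}

\subsection{The Exact Spectral Error}
The constant $C_\infty=2$ is attained by one particular noise matrix. We now fix an arbitrary noise matrix and maximize over the signal alone. Put $m=k-K+1$. For a noise vector $e\in\R^d$ with sorted magnitudes $\sigma_1\ge\dots\ge\sigma_d$, a counting argument (Appendix~\ref{app:trans}) gives
\begin{equation}\label{eq:vecinf}
\max_{x\ K\text{-sparse}}\norm{\Hk(x+e)-x}_\infty=\sigma_1+\sigma_{m+1}.
\end{equation}
The answer for matrices is different.

\begin{theorem}[Worst-Case Spectral Error]\label{thm:spec}
Let $E$ have singular values $\sigma_1\ge\dots\ge\sigma_d$, and put $\tau_*=\min\big\{\sigma_m,\sqrt{(\sigma_1^2+\sigma_{m+1}^2)/2}\big\}$. Then
\begin{equation*}
\max_{\rank X\le K}\norm{\Hk(X+E)-X}_\infty
=\frac12\Big(\sigma_1+\sigma_{m+1}+\tau_*+\sqrt{\sigma_1^2+\sigma_{m+1}^2-\tau_*^2}\Big),
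\end{equation*}
where the maximum is also taken over the choice of truncation. For $k=K$ this value is
\begin{equation}\label{eq:means}
\frac{\sigma_1+\sigma_2}{2}+\sqrt{\frac{\sigma_1^2+\sigma_2^2}{2}} .
\end{equation}
\end{theorem}

\begin{remark}
For $k=K$, the theorem replaces the usual bound $2\sigma_1$ by the sum of the arithmetic and quadratic means of $\sigma_1$ and $\sigma_2$. Noise of rank one and norm one can cause a spectral error of $(1+\sqrt2)/2$. By~\eqref{eq:vecinf}, a $1$-sparse noise vector of norm one causes an error of at most $1$.
\end{remark}

\subsection{A Transition at $p=3/2$}
Corollary~\ref{cor:noise} applies when the Schatten index of the noise is at least that of the error. Theorem~\ref{thm:spec} settles the opposite extreme.

\begin{corollary}\label{cor:trans}
For $1\le p\le\infty$, consider the best constant in $\norm{\Hk(B)-X}_\infty\le C\norm{B-X}_p$.
\begin{enumerate}
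\item If $k=K$, the vector constant is $2^{1-1/p}$. The matrix constant equals it for $p\ge3/2$ and is strictly larger for $p<3/2$.
\item If $k>K$, the two constants agree for every $p$.
\end{enumerate}
\end{corollary}

\subsection{Other Unitarily Invariant Norms}
The constants can differ even when the same norm is used on both sides.

\begin{proposition}\label{prop:ui}
Let $K=k=1$ and $\norm{M}=\norm{M}_\infty+2\norm{M}_1$. The best constant in $\norm{\Hk(B)-X}\le C\norm{B-X}$ is $5/3$ for vectors. For matrices it is at least $(5+\sqrt{26})/6>5/3$.
\end{proposition}

Hence any proof of Theorem~\ref{thm:key} must use a property of Schatten norms that is not shared by all unitarily invariant norms.

\section{Conclusion and Open Problems}\label{sec:con}
We have determined the worst-case expansion of hard thresholding in every Schatten norm, and the worst-case spectral error for every noise matrix. Diagonal matrices are extremal for the first problem, while the second requires a non-diagonal block of size two.

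Two questions remain. Suppose that the noise is measured in the Schatten $p$-norm and the error in the Schatten $r$-norm. We have settled $r\le p$ and $r=\infty$, and the range $p<r<\infty$ is open. Second, for an arbitrary pair of unitarily invariant norms, how large can the ratio of the matrix constant to the vector constant be? Nuclear noise and spectral error give a ratio of at least $(1+\sqrt2)/2$, and we know of no larger example.

\appendix

\section{Technical Lemmas}
We use the following standard facts from~\cite{Bha97}: the duality and H\"older inequality for Schatten norms, the min-max principle, Cauchy interlacing, and the monotonicity of symmetric gauges under $\prec_w$. We also use that $Px\prec_w x$ for doubly stochastic $P$ and $x\ge0$, and that $\sigma_i(U\T MV)\le\sigma_i(M)$ when $U$ and $V$ have orthonormal columns.

\begin{lemma}\label{lem:comp}
Let $\mathcal U\subset\R^{d_1}$ and $\mathcal V\subset\R^{d_2}$ be subspaces of dimension $k+j$ containing, respectively, the $k$ left and the $k$ right singular vectors retained in $\Hk(B)$. They have orthonormal bases $U$ and $V$ such that
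\[
U\T BV=\diag(\beta_1,\dots,\beta_{k+j}),\qquad
U\T\Hk(B)V=\diag(\beta_1,\dots,\beta_k,0,\dots,0),
\]
with $\beta_1\ge\dots\ge\beta_{k+j}\ge0$.
\end{lemma}
\begin{proof}
Take the retained singular vectors as the first $k$ basis vectors. Then $U\T BV$ is block diagonal, with first block $\diag(\sigma_1(B),\dots,\sigma_k(B))$. The second block is a compression of $B-\Hk(B)$, so its spectral norm is at most $\sigma_k(B)$. Choose the remaining basis vectors from an SVD of this block.
\end{proof}

For a matrix with SVD $M=\sum_i\sigma_iu_iv_i\T$, define
\[
M^\sharp=\sum_i\sigma_i\phi_i\phi_i\T,\qquad \phi_i=(u_i,v_i)/\sqrt2 .
\]
This is the positive part of the symmetric dilation of $M$. The vectors $\phi_i$ are orthonormal, so $\tr (M^\sharp)^p=\norm{M}_p^p$.

\begin{lemma}\label{lem:lift}
Let $x,y$ be unit vectors, let $\psi=(x,y)/\sqrt2$, and let $1\le p<\infty$. Then
\begin{equation}\label{eq:lift}
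\psi\T(M^\sharp)^p\psi\ge\max\{x\T My,0\}^p .
\end{equation}
Moreover, $\inner{Z}{M}\le\tr(M^\sharp Z^\sharp)$ for every $Z$ of the same size as $M$.
\end{lemma}
\begin{proof}
We have
\[
\psi\T M^\sharp\psi=\sum_i\sigma_i\frac{(u_i\T x+v_i\T y)^2}{4}
\ge\sum_i\sigma_i(u_i\T x)(v_i\T y)=x\T My .
\]
Jensen's inequality gives $\psi\T(M^\sharp)^p\psi\ge(\psi\T M^\sharp\psi)^p$, which proves~\eqref{eq:lift}. For the second claim, apply the display to each pair of singular vectors of $Z$, multiply by the singular value, and sum.
\end{proof}

The next lemma is known. It is the data processing inequality for the functional $\tr(R^{1/p}S^{1/q})$; see~\cite{Pet86}. We recall its derivation from Lieb's theorem~\cite{Lie73}, which states that for $0<t<1$ the map $(R,S)\mapsto\tr(R^tS^{1-t})$ is jointly concave on pairs of positive semidefinite matrices.

\begin{lemma}\label{lem:lieb}
Let $R,S$ be positive semidefinite, let $\Pi_1,\Pi_2,\Pi_3$ be orthogonal projections with sum $I$, and let $1<p<\infty$. Then
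\[
\tr\big(R^{1/p}S^{1/q}\big)\le\sum_{j=1}^3(\tr\Pi_jR)^{1/p}(\tr\Pi_jS)^{1/q}.
\]
\end{lemma}
\begin{proof}
The left-hand side is unchanged when $R$ and $S$ are both conjugated by one of the eight orthogonal matrices $\pm\Pi_1\pm\Pi_2\pm\Pi_3$. The averages of these conjugates are $\sum_j\Pi_jR\Pi_j$ and $\sum_j\Pi_jS\Pi_j$. By concavity, the left-hand side is at most
$\sum_j\tr\big((\Pi_jR\Pi_j)^{1/p}(\Pi_jS\Pi_j)^{1/q}\big)$.
Now apply H\"older's inequality to each term.
\end{proof}

The last lemma concerns $2\times2$ matrices. Put
\[
h_\pm(x,y,\tau)=\tfrac12\Big(x+y+\tau\pm\sqrt{x^2+y^2-\tau^2}\Big).
\]

\begin{lemma}\label{lem:two}
Let $\tau>0$.
\begin{enumerate}
\item If $G\in\R^{2\times2}$ has first column $(\tau,0)\T$ and singular values $x,y$, then $\norm{G-\tau gg\T}_\infty\le h_+(x,y,\tau)$ for every unit vector $g$.
\item If $x\ge\tau\ge y\ge0$, then there are such $G$ and $g$ for which $G-\tau gg\T$ has singular values $h_\pm(x,y,\tau)$.
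\end{enumerate}
\end{lemma}
\begin{proof}
Every $M\in\R^{2\times2}$ is uniquely a sum $M'+M''$, where $M'$ is a multiple of a rotation and $M''$ is symmetric with trace zero. Let $r'$ and $r''$ be their spectral norms. Then
\[
r'=\tfrac12\sqrt{(\tr M)^2+(m_{12}-m_{21})^2},\qquad
\norm{M}_2^2=2(r'^2+r''^2),\qquad \det M=r'^2-r''^2 .
\]
Hence the singular values of $M$ are $r'+r''$ and $|r'-r''|$. In particular, $\norm{G''}_\infty\le(x+y)/2$, with equality if $\det G\le0$.

Write $G=\left(\begin{smallmatrix}\tau&\alpha\\0&\delta\end{smallmatrix}\right)$ and take $M=G-\tau gg\T$. Then
\[
r'=\tfrac12\sqrt{\delta^2+\alpha^2}=\tfrac12\sqrt{x^2+y^2-\tau^2},\qquad
M''=G''+\tau\big(\tfrac12I-gg\T\big).
\]
As $g$ varies, $\frac12I-gg\T$ runs through all symmetric matrices with trace zero and spectral norm $\frac12$. Thus the maximum of $r''$ over $g$ is $\norm{G''}_\infty+\tau/2$. This proves the first claim.

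For the second, take $\delta=-xy/\tau$ and $\alpha=\tau^{-1}\sqrt{(x^2-\tau^2)(\tau^2-y^2)}$. Then $\norm{G}_2^2=x^2+y^2$ and $\det G=-xy\le0$. So $G$ has singular values $x,y$, and the maximizing $g$ gives $r''=(x+y+\tau)/2$.
\end{proof}

The second claim describes a thresholding instance with $K=k=1$. The signal $\tau I-G$ has a zero column and hence rank at most one. Adding the noise $G$ gives $\tau I$, which has $\tau(I-gg\T)$ as a truncation. The error is $G-\tau gg\T$.

\section{Proofs for Section~\ref{sec:key}}\label{app:key}

\subsection{Proof of Theorem~\ref{thm:red}}
\begin{proof}
Assume first that $1<p<\infty$. Put $n=k+s=\min\{k+K,d\}$, so that $n=\ell+K$.

\medskip\noindent{\bf Step 1: Compression.}
Append zero rows and columns, if needed, so that both dimensions are at least $k+K$. The numbers $d,s,\ell,n$ keep their original values. Apply Lemma~\ref{lem:comp} with $j=K$ to subspaces that also contain the column space and the row space of $X$. The compression preserves the nonzero singular values of $\Hk(B)-X$. It does not increase any rank, nor any singular value of $B-X$. We may therefore assume that all matrices are square of size $k+K$, that $E=B-X$ has rank at most $n$, and that
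\[
B=\sum_{i=1}^n\beta_ie_ie_i\T,\qquad
N=\sum_{i=k+1}^n\beta_ie_ie_i\T,\qquad
D:=\Hk(B)-X=E-N,
\]
where $\beta_1\ge\dots\ge\beta_n\ge0$ and the $e_i$ are standard basis vectors.

\medskip\noindent{\bf Step 2: Three orthogonal subspaces.}
Choose $Z$ with $\norm{Z}_q=1$ and $\inner{Z}{D}=\norm{D}_p$. Put $R=(E^\sharp)^p$ and $S=(Z^\sharp)^q$. Since $\rank X\le K$, there is a subspace
\[
\mathcal L\subset\ker X\cap\spn\{e_1,\dots,e_n\},\qquad \dim\mathcal L=n-K=\ell .
\]
Let $\Pi_1$ project onto $\{(w,w):w\in\mathcal L\}$, and let $\Pi_2$ project onto $\spn\{(-e_i,e_i):k<i\le n\}$. These subspaces are orthogonal and have dimensions $\ell$ and $s$. Put $\Pi_3=I-\Pi_1-\Pi_2$, $R_j=\tr\Pi_jR$ and $S_j=\tr\Pi_jS$. Then $\sum_jR_j=\norm{E}_p^p$ and $\sum_jS_j=1$. Lemmas~\ref{lem:lift} and~\ref{lem:lieb} give
\begin{equation}\label{eq:ZE}
\inner{Z}{E}\le\tr\big(R^{1/p}S^{1/q}\big)\le\sum_{j=1}^3R_j^{1/p}S_j^{1/q}.
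\end{equation}

\medskip\noindent{\bf Step 3: The discarded part.}
Apply~\eqref{eq:lift} to $Z$, with exponent $q$ and $(x,y)=(-e_i,e_i)$. This gives $S_2\ge\sum_{i=k+1}^n\max\{-Z_{ii},0\}^q$. Since $\beta_i\ge0$, H\"older's inequality yields
\begin{equation}\label{eq:ZN}
-\inner{Z}{N}=\sum_{i=k+1}^n\beta_i(-Z_{ii})\le\norm{N}_p\,S_2^{1/q}.
\end{equation}
Next, let $w_1,\dots,w_\ell$ be an orthonormal eigenbasis for the compression of $B$ to $\mathcal L$, in decreasing order of eigenvalues. We have $Xw_i=0$, and $\mathcal L$ has codimension $K$ in $\spn\{e_1,\dots,e_n\}$. By interlacing, $w_i\T Ew_i=w_i\T Bw_i\ge\beta_{K+i}$. Applying~\eqref{eq:lift} to $E$ with $x=y=w_i$, we get
\begin{equation}\label{eq:N}
R_1\ge\sum_{i=K+1}^n\beta_i^p\ge\frac{\ell}{s}\sum_{i=k+1}^n\beta_i^p=\frac{\norm{N}_p^p}{\rho}.
\end{equation}
The second inequality holds because the last sum consists of the $s$ smallest of the $\ell$ terms in the preceding one.

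Combining~\eqref{eq:ZE}--\eqref{eq:N} gives
\[
\norm{D}_p\le R_1^{1/p}S_1^{1/q}+\big(R_2^{1/p}+(\rho R_1)^{1/p}\big)S_2^{1/q}+R_3^{1/p}S_3^{1/q}.
\]
By H\"older's inequality and $\sum_jS_j=1$,
\begin{equation}\label{eq:f}
\norm{D}_p^p\le\norm{E}_p^p+f(R_1,R_2),\qquad
f(x,y):=\big((\rho x)^{1/p}+y^{1/p}\big)^p-y .
\end{equation}
The function $f$ is nondecreasing in $x$. It is also nondecreasing in $y$, by convexity of $t\mapsto t^p$.

\medskip\noindent{\bf Step 4: Majorization.}
Since $\rank E\le n$, we can write $R=\sum_{i=1}^n\sigma_i(E)^p\phi_i\phi_i\T$ with orthonormal $\phi_i$. Define the $n\times3$ array $P_{ij}=\norm{\Pi_j\phi_i}_2^2$, so that $R_j=\sum_i\sigma_i(E)^pP_{ij}$. Its rows sum to one. Its column sums $n_1,n_2,n_3$ satisfy $n_1\le\tr\Pi_1=\ell$, $n_2\le\tr\Pi_2=s$ and
\[
n_3=(\ell-n_1)+(s-n_2)+(K-s).
\]
If $n_3>0$, move the fractions $(\ell-n_1)/n_3$ and $(s-n_2)/n_3$ of the third column to the first and second columns. If $n_3=0$, change nothing. In both cases the resulting array $P'$ is nonnegative, its rows sum to one, and its columns sum to $\ell$, $s$ and $K-s$.

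Put $R_j'=\sum_i\sigma_i(E)^pP'_{ij}$, and define $a,b,c\ge0$ by
\[
\ell a^p=R_1',\qquad sb^p=R_2',\qquad (K-s)c^p=R_3',
\]
with $c=0$ if $K=s$. Splitting the columns of $P'$ into $\ell$, $s$ and $K-s$ equal parts produces a doubly stochastic matrix. Hence $\sigma(E_0)^p\prec_w\sigma(E)^p$. Since $R_1'\ge R_1$, $R_2'\ge R_2$ and $\sum_jR_j'=\norm{E}_p^p$, inequality~\eqref{eq:f} gives
\[
\norm{D}_p^p\le\sum_jR'_j+f(R_1',R_2')=\ell a^p+s(a+b)^p+(K-s)c^p=\norm{D_0}_p^p .
\]

This proves the theorem for $p>1$. The numbers $a,b,c$ lie in $[0,\sigma_1(E)]$, so the case $p=1$ follows by letting $p\downarrow1$ along a sequence on which they converge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}
\begin{proof}
Let $1<p<\infty$. On $(1,\infty)$ the left-hand side of~\eqref{eq:C} increases strictly from $0$ to $\infty$, so $C=C_p$ is well defined. Put $\lambda=C^{-q}$. Then $\lambda^{1-p}=C^p$, and~\eqref{eq:C} says that $1+\rho(1-\lambda)^{1-p}=C^p$. By convexity,
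\[
(a+b)^p\le(1-\lambda)^{1-p}a^p+\lambda^{1-p}b^p,
\]
with equality at $(a,b)=(1-\lambda,\lambda)$. Using $s=\rho\ell$, we obtain
\[
\norm{D_0}_p^p\le C^p(\ell a^p+sb^p)+(K-s)c^p\le C^p\norm{E_0}_p^p,
\]
with equality at $(a,b,c)=(1-\lambda,\lambda,0)$. The instance supplied by Theorem~\ref{thm:red} has $\norm{E_0}_p\le\norm{B-X}_p$, so the bound follows and is attained.

For $p=1$ we have $\norm{D_0}_1=\norm{E_0}_1+sa\le(1+\rho)\norm{E_0}_1$, and we conclude in the same way. For $p=\infty$ the bound is~\eqref{eq:old}. The instances in Remark~\ref{rmk:tight} give equality in both cases.
\end{proof}

\section{Proofs for Section~\ref{sec:imp}}

\subsection{Proof of Corollary~\ref{cor:noise}}
\begin{proof}
The instance supplied by Theorem~\ref{thm:red} has $\norm{E_0}\le\norm{B-X}$, since $\Psi$ is monotone under $\prec_w$. Conversely, each choice of $a,b,c$ is realized by the vectors~\eqref{eq:model}. This proves the first claim.

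To prove~\eqref{eq:trunc} we may append zeros and assume $d\ge k+K$, so that $s=K$ and $\ell=k$. With $\mu=\max\{a,b\}$ we have
\[
\norm{E_0}_{p,K}^p=K\mu^p,\qquad
\norm{D_0}_p^p=ka^p+K(a+b)^p\le(k+2^pK)\mu^p .
\]
Equality holds when $a=b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}
\begin{proof}
Here $\rho=K/k$. By monotonicity of the left-hand side of~\eqref{eq:C}, or directly when $p=1$, condition~\eqref{eq:rank} is equivalent to $C_p<1/\theta$. Theorem~\ref{thm:key} and~\eqref{eq:contr} give
\[
\norm{X^t-X^*}_p\le\theta C_p\norm{X^{t-1}-X^*}_p+C_p\varepsilon,
\]
and the first claim follows by induction.

Now suppose that $\theta C_p\ge1$. Take an equality instance $(B,X^*)$ of Theorem~\ref{thm:key}, and put $D=\Hk(B)-X^*\ne0$. Choose $Z$ with $\norm{Z}_q=1$ and $\inner{Z}{D}=\norm{D}_p$, and define
\[
\mathcal G(Y)=X^*+\frac{\inner{Z}{Y-X^*}}{\norm{D}_p}\,(B-X^*).
\]
Then $\norm{\mathcal G(Y)-X^*}_p\le C_p^{-1}\norm{Y-X^*}_p\le\theta\norm{Y-X^*}_p$. Since $\mathcal G(\Hk(B))=B$, the matrix $\Hk(B)$ is a fixed point of~\eqref{eq:iter}.
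\end{proof}

\section{Proofs for Section~\ref{sec:diff}}

\subsection{Proof of Theorem~\ref{thm:spec}}
\begin{proof}
Write $h(\tau)=h_+(\sigma_1,\sigma_{m+1},\tau)$. The point $\tau_*$ maximizes $h$ on $[0,\sigma_m]$ and lies in $[\sigma_{m+1},\sigma_m]$. In particular, $h(\tau_*)\ge h(\sigma_{m+1})=\sigma_1+\sigma_{m+1}$.

\medskip\noindent{\bf Upper bound.}
Let $B=X+E$ and $D=\Hk(B)-X$, and choose unit vectors with $u\T Dv=\norm{D}_\infty$. Apply Lemma~\ref{lem:comp} with $j=1$ to subspaces containing $u$ and $v$. We keep the same names for the compressed objects, while $\sigma_i$ still denotes the original singular values. Thus $\sigma_i(E)\le\sigma_i$ and
\[
D=E-\tau ee\T,\qquad \tau=\beta_{k+1},\quad e=e_{k+1}.
\]
The kernel of $X$ contains a subspace $\mathcal L$ of dimension $m=k+1-K$. For $w\in\mathcal L$ we have $Ew=Bw$, and hence
\begin{equation}\label{eq:ker}
\norm{Ew}_2\ge\tau\norm{w}_2,\qquad e\T Ew=\tau e\T w .
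\end{equation}
It follows that $\tau\le\sigma_m$.

If $\tau\le\sigma_{m+1}$, then $u\T Dv\le\sigma_1+\sigma_{m+1}$. If $v\in\mathcal L$, then $\norm{Dv}_2=\norm{\Hk(B)v}_2\le\norm{Bv}_2=\norm{Ev}_2\le\sigma_1$. So we may assume that $\tau>\sigma_{m+1}$ and $v\notin\mathcal L$. The space $\mathcal L+\R v$ has dimension $m+1$, and therefore contains some $z\ne0$ with $\norm{Ez}_2\le\sigma_{m+1}\norm{z}_2$. By~\eqref{eq:ker} we have $z\notin\mathcal L$, so after scaling, $z=v+w_0$ with $w_0\in\mathcal L$. If $w_0=0$, then $\norm{Dv}_2\le\sigma_{m+1}+\tau\le\sigma_{m+1}+\sigma_1$. So we may also assume that $w_0\ne0$.

Append a zero row and a zero column, and let $e_0$ be the new basis vector. By~\eqref{eq:ker}, there is a number $\gamma$ such that $w_1=w_0+\gamma e_0$ satisfies $\norm{Ew_1}_2=\tau\norm{w_1}_2$. Put
\[
w=w_1/\norm{w_1}_2,\qquad y=Ew/\tau .
\]
These are unit vectors, and~\eqref{eq:ker} gives $e\T y=e\T w$. Write this common value as $\cos\omega$ with $\omega\in[0,\pi]$.

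Choose unit vectors $y'\perp y$ and $w'\perp w$ with $u\in\spn\{y,y'\}$ and $v\in\spn\{w,w'\}$. Let $\bar u,\bar v\in\R^2$ be the coordinates of $u$ and $v$ in these bases. Then
\[
-(e\T u)(e\T v)=-(\bar u_1\cos\omega+\bar u_2\xi)(\bar v_1\cos\omega+\bar v_2\xi'),
\]
where $\xi=e\T y'$ and $\xi'=e\T w'$ lie in $[-\sin\omega,\sin\omega]$. The right-hand side is affine in each of $\xi$ and $\xi'$, so it is at most its value at one of the four corners. Reversing $y'$ or $w'$ changes the sign of $\bar u_2$ or $\bar v_2$. We can therefore orient these two vectors so that
\[
-(e\T u)(e\T v)\le-(g\T\bar u)(g\T\bar v),\qquad g=(\cos\omega,\sin\omega)\T .
\]

Let $G=[y\ \,y']\T E\,[w\ \,w']$. Its first column is $(\tau,0)\T$, and $\sigma_1(G)\le\sigma_1$. The nonzero vector $z_1=v+w_1=z+\gamma e_0$ lies in $\spn\{w,w'\}$ and satisfies
\[
\norm{Ez_1}_2=\norm{Ez}_2\le\sigma_{m+1}\norm{z}_2\le\sigma_{m+1}\norm{z_1}_2 .
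\]
Hence $\sigma_2(G)\le\sigma_{m+1}$. By Lemma~\ref{lem:two},
\[
u\T Dv\le\bar u\T(G-\tau gg\T)\bar v\le h_+\big(\sigma_1(G),\sigma_2(G),\tau\big)\le h(\tau)\le h(\tau_*).
\]

\medskip\noindent{\bf Attainment.}
If $\tau_*=0$, then $h(\tau_*)=\sigma_1$, which is attained by $X=0$. Otherwise, take $G$ and $g$ from Lemma~\ref{lem:two} with $(x,y,\tau)=(\sigma_1,\sigma_{m+1},\tau_*)$. The problem is invariant under orthogonal changes of basis on both sides. Up to zero rows or columns, we may therefore assume that
\[
E=G\oplus\diag(\sigma_2,\dots,\sigma_m)\oplus\diag(\sigma_{m+2},\dots,\sigma_d).
\]
The last block has size $d-m-1\ge K-1$. Define
\[
X=(\tau_*I-G)\oplus0\oplus\diag(\underbrace{\sigma_1,\dots,\sigma_1}_{K-1},0,\dots,0),
\]
which has rank at most $K$. The first block of $X+E$ is $\tau_*I$. Outside this block, $(m-1)+(K-1)=k-1$ diagonal entries are at least $\tau_*$, and the others are at most $\tau_*$. So a valid truncation keeps these $k-1$ entries together with $\tau_*(I-gg\T)$. The error has $G-\tau_*gg\T$ as its first block, and this block has spectral norm $h(\tau_*)$.
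\end{proof}

\subsection{Proof of Corollary~\ref{cor:trans}}\label{app:trans}
\begin{proof}
We first verify~\eqref{eq:vecinf}. On a retained coordinate $i$ the error is $|e_i|\le\sigma_1$. If a coordinate $i$ with $x_i\ne0$ is discarded, then some $m$ retained coordinates $j$ have $x_j=0$, and $|x_i|\le|e_i|+\min_j|e_j|$. These are $m+1$ distinct coordinates, so one of the two terms is at most $\sigma_{m+1}$. For equality, assume $e=(\sigma_1,\dots,\sigma_d)$. Take $x_1=-\sigma_1-\sigma_{m+1}$, $x_i=\sigma_1$ for $m+2\le i\le k+1$, and all other entries zero. The coordinates $2,\dots,k+1$ may then be retained.

\medskip\noindent{\bf Case 1: $k=K$.}
Let $M_p=((\sigma_1^p+\sigma_2^p)/2)^{1/p}$. By~\eqref{eq:vecinf}, the vector constant is $2^{1-1/p}$. By~\eqref{eq:means}, it is valid for matrices if and only if $M_1+M_2\le2M_p$ for all $\sigma_1\ge\sigma_2\ge0$. Normalize $\sigma_1=1+t$ and $\sigma_2=1-t$, with $t\in[0,1]$. As $t\to0$,
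\[
M_1+M_2-2M_p=\big(\tfrac32-p\big)t^2+O(t^4),
\]
so the inequality fails for $p<3/2$.

Since $M_p$ is nondecreasing in $p$, it remains to treat $p=3/2$. Put $\eta=t^2$. In the binomial series of $(1-\eta)^{3/2}$, all coefficients after the linear one are positive. Thus $(1-\eta)^{3/2}\ge1-\frac32\eta+\frac38\eta^2$, and
\[
M_{3/2}^3=\frac{1+3\eta+(1-\eta)^{3/2}}{2}\ge1+\frac{3\eta}4+\frac{3\eta^2}{16}.
\]
On the other hand, $\sqrt{1+\eta}\le1+\eta/2$ gives
\[
\Big(\frac{M_1+M_2}{2}\Big)^3=\frac{4+3\eta+(4+\eta)\sqrt{1+\eta}}{8}\le1+\frac{3\eta}4+\frac{\eta^2}{16}.
\]
Hence $M_1+M_2\le2M_{3/2}$.

\medskip\noindent{\bf Case 2: $k>K$.}
Now $m\ge2$. Let $\bar\sigma$ be the average of $\sigma_2,\dots,\sigma_{m+1}$. Since $\sigma_{m+1}\le\tau_*\le\sigma_m$, the value in Theorem~\ref{thm:spec} is at most
\[
\sigma_1+\tfrac12(\sigma_m+\sigma_{m+1})\le\sigma_1+\bar\sigma .
\]
By~\eqref{eq:vecinf}, the error $\sigma_1+\bar\sigma$ is attained by the noise vector with one entry $\sigma_1$, $m$ entries $\bar\sigma$ and all other entries zero. Its $\ell_p$-norm is at most $\norm{E}_p$.
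\end{proof}

\subsection{Proof of Proposition~\ref{prop:ui}}
\begin{proof}
Consider vectors first. If the signal is supported on the retained coordinate, the error is no larger than the noise. Otherwise, let $a$ and $b$ be the magnitudes of the noise on the retained coordinate and on the support of the signal. The two nonzero entries of the error have magnitudes at most $a$ and $a+b$, so its norm is at most $3(a+b)+2a=5a+3b$. The noise has norm at least $3a+2b$. The ratio is thus at most $5/3$, and this value is attained by~\eqref{eq:model} with $(a,b)=(1,0)$.

For matrices, use the instance described after Lemma~\ref{lem:two} with $x=1$, $y=0$ and $\tau=5/\sqrt{26}$. The noise has norm $3$, and the error has norm
\[
3h_++2h_-=\frac{5+5\tau+\sqrt{1-\tau^2}}{2}=\frac{5+\sqrt{26}}{2}. \qedhere
\]
\end{proof}

\begin{thebibliography}{OMFH11}

\bibitem[AM07]{AM07}
D.~Achlioptas and F.~McSherry.
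Fast computation of low-rank matrix approximations.
{\em Journal of the ACM}, 54(2), 2007.

\bibitem[Bha97]{Bha97}
R.~Bhatia.
{\em Matrix Analysis}. Springer, 1997.

\bibitem[GD14]{GD14}
M.~Gavish and D.~L. Donoho.
The optimal hard threshold for singular values is $4/\sqrt3$.
{\em IEEE Transactions on Information Theory}, 60(8):5040--5053, 2014.

\bibitem[Hac16]{Hac16}
W.~Hackbusch.
New estimates for the recursive low-rank truncation of block-structured matrices.
{\em Numerische Mathematik}, 132:303--328, 2016.

\bibitem[JMD10]{JMD10}
P.~Jain, R.~Meka, and I.~S. Dhillon.
Guaranteed rank minimization via singular value projection.
In {\em Advances in Neural Information Processing Systems}, 2010.

\bibitem[JTK14]{JTK14}
P.~Jain, A.~Tewari, and P.~Kar.
On iterative hard thresholding methods for high-dimensional M-estimation.
In {\em Advances in Neural Information Processing Systems}, 2014.

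\bibitem[LAL+16]{LAL16}
X.~Li, R.~Arora, H.~Liu, J.~Haupt, and T.~Zhao.
Nonconvex sparse learning via stochastic optimization with progressive variance reduction.
arXiv:1605.02711, 2016.

\bibitem[LB20]{LB20}
H.~Liu and R.~F. Barber.
Between hard and soft thresholding: optimal iterative thresholding algorithms.
{\em Information and Inference}, 9(4), 2020. arXiv:1804.08841.

\bibitem[LHZ21]{LHZ21}
Y.~Luo, R.~Han, and A.~R. Zhang.
A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound.
{\em Linear Algebra and its Applications}, 630, 2021. arXiv:2008.01312.

\bibitem[Lie73]{Lie73}
E.~H. Lieb.
Convex trace functions and the Wigner--Yanase--Dyson conjecture.
{\em Advances in Mathematics}, 11:267--288, 1973.

\bibitem[LW20]{LW20}
H.~Lyu and R.~Wang.
An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications.
arXiv:2011.07669, 2020.

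\bibitem[Mir60]{Mir60}
L.~Mirsky.
Symmetric gauge functions and unitarily invariant norms.
{\em Quarterly Journal of Mathematics}, 11:50--59, 1960.

\bibitem[OMFH11]{OMFH11}
S.~Oymak, K.~Mohan, M.~Fazel, and B.~Hassibi.
A simplified approach to recovery conditions for low rank matrices.
In {\em IEEE International Symposium on Information Theory}, 2011.

\bibitem[Pet86]{Pet86}
D.~Petz.
Quasi-entropies for finite quantum systems.
{\em Reports on Mathematical Physics}, 23:57--65, 1986.

\bibitem[SL18]{SL18}
J.~Shen and P.~Li.
A tight bound of hard thresholding.
{\em Journal of Machine Learning Research}, 18, 2018. arXiv:1605.01656.

\bibitem[TAG24]{TAG24}
Y.~Traonmilin, J.-F. Aujol, and A.~Guennec.
Towards optimal algorithms for the recovery of low-dimensional models with linear rates.
arXiv:2410.06607, 2024.

\bibitem[ZL20]{ZL20}
Y.-B. Zhao and Z.-Q. Luo.
Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms.
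arXiv:2007.01451, 2020.

\end{thebibliography}
\end{document}
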